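\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\G{\mathcal{G}}
\def\cut{\mathrm{c}}

\title{Which monotone contagions can a sublinear curing budget\\ eliminate quickly?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a contagion on $n$ nodes, all initially infected, and a controller who may redistribute a fixed total curing rate at every instant. The contagion can follow any monotone infection and recovery rules with bounded rates, bounded total influence per node, and no spontaneous infections. In particular, nodes may recover on their own. We prove that for every $\epsilon\in(0,1]$ and all large $n$, either a budget $\epsilon n$ achieves an expected time to extinction bounded in terms of $\epsilon$ alone, or every policy with budget $c\epsilon^2n$ needs expected time exponential in $n$. Here $c$ is an absolute constant, and the exponent $2$ is optimal for this class.

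For the SIS epidemic with natural recovery, on weighted directed networks with bounded total rates per node, we also give a structural criterion. A sublinear budget suffices for fast extinction if and only if deleting edges of total rate $o(n)$ can leave every strongly connected component with an endemic population of size $o(n)$. For monotone contagions without natural recovery, the criterion is a sublinear generalized CutWidth.
\end{abstract}

\section{Introduction.}
We study how long it takes to eliminate a contagion from a network when curing resources are scarce but can be moved freely between nodes. Our main result applies to every monotone contagion with bounded rates and bounded influence. It states that if a very small budget achieves extinction in less than exponential time, then a somewhat larger budget achieves it in a time that does not grow with the network.

Our starting point is the work of Drakopoulos, Ozdaglar, and Tsitsiklis \cite{DOT14,DOT}, who asked for criteria that separate fast from slow extinction. They found one for the SIS epidemic on undirected bounded degree graphs, in a model where a node recovers \emph{only} when it is treated. There, a sublinear budget suffices exactly when the CutWidth of the graph is sublinear. In most applications, however, infected individuals also recover without help, and many social contagions spread through thresholds rather than single contacts. We ask the same question for such processes.

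\subsection{Preview of the model.}
Each node is healthy or infected. Additional infections elsewhere can only raise the infection rate of a node, and can only lower its natural recovery rate. All rates are bounded, as is the total effect of any one node on the rates of the others, and the all-healthy state is absorbing. We call such a process a \emph{monotone contagion}. Examples include the contact process, threshold models, and voter and majority dynamics on bounded degree graphs, as well as suitably normalized models on dense graphs.

A controller observes the state and adds curing rates whose sum is at most a budget $r$. We write $\tau^*(r)$ for the smallest achievable expected time to extinction when all nodes are initially infected.

\subsection{Main contribution.}
Theorem \ref{th:main} shows that for every monotone contagion, with time normalized as in Section \ref{s:model}, and every integer $K\ge1$ with $n\ge(5K)^6$,
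\[
\text{either}\qquad \tau^*\Big(\frac{16n}{K}\Big)\le 4(5K)^{2K}
\qquad\text{or}\qquad
\tau^*\Big(\frac{n}{12K^2}\Big)\ge \frac12\exp\Big(\frac{n}{960K^4}\Big).
\]
The two budgets are optimal up to absolute constants. Theorem \ref{th:gap} constructs monotone contagions, with weak long-range interactions, for which $\tau^*(r)$ has any prescribed subexponential order of growth throughout a window from order $n/K^2$ to order $n/K$.

We then identify the contagions that a sublinear budget eliminates quickly, in two cases. For the SIS epidemic with natural recovery, they are those whose network can be cut cheaply into pieces, none of which sustains a linear number of infections (Theorem \ref{th:sis}). The network may be weighted and directed, the recovery rates may differ between nodes, and no distance from the epidemic threshold is assumed. For general infection rules without natural recovery, they are those with a sublinear generalized CutWidth (Theorem \ref{th:cw}). The latter statement contains the criterion of \cite{DOT14,DOT}.

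Natural recovery changes the nature of the problem. Nodes can now recover at a total rate of order $n$, far above the budget. A large cut is then no obstacle by itself, and recoveries can no longer be charged to the controller, as they are in \cite{DOT}. Our proof of Theorem \ref{th:main} does not use cuts. It accelerates a slow policy by running $K$ copies of it at once.

\subsection{Related literature.}
The closest results are those of \cite{DOT14,DOT}. For maximum degree $\Delta$ and CutWidth $W$, a budget $r\ge\max\{4W,16\Delta\log_2n\}$ gives expected time $O(n/r)$ \cite{DOT14}. If $W$ is linear in $n$, a budget below a small multiple of $W^2/n$ gives exponential time \cite{DOT}. Borgs et al.\ \cite{BCGS} had proved an exponential lower bound for expanders. Scaman et al.\ \cite{SKV} allow natural recovery, and bound the performance of a fixed priority order by the largest cut of that order. Later work treats imperfect observations \cite{HC} and efficient computation \cite{Yi}. We do not know of an earlier necessary and sufficient condition that covers all policies in the presence of natural recovery.

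For the uncontrolled contact process, extinction times have been related to spectral and isoperimetric quantities \cite{GMT} and to local limits \cite{NNS,JLM}. Intermediate time scales do occur there, including ones that are barely subexponential \cite{JLM}.

We borrow several ideas. Our resistance is a stochastic analogue of the one in \cite{DOT}, and our intersections of infected sets were suggested by the bottleneck process of that paper. Concentration is used in the spirit of the blowing-up lemma \cite{Marton}. The proof of Theorem \ref{th:sis} combines the usual recursive splitting along sparse cuts with the observation of Harris \cite{Harris} that a surviving dual process is large. The example in Theorem \ref{th:gap} is inspired by time--space tradeoffs in pebbling \cite{LT}, and uses the lattice argument of Topkis \cite{Topkis}.

\subsection{Outline of the paper.}
Section \ref{s:model} describes the model, and Section \ref{s:prelim} introduces a coupling and the resistance. Section \ref{s:result} states the main result and reduces it to two lemmas, which are proved in Sections \ref{s:plan} and \ref{s:track}. Section \ref{s:criteria} gives the two explicit criteria. Section \ref{s:gap} shows that the quadratic gap is necessary, and Section \ref{s:con} lists some open questions.

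\section{The Model.}\label{s:model}
Let $V$ be a set of $n$ nodes. Following \cite{DOT}, we call a subset of $V$ a \textbf{bag}, and write $A+v$ and $A-v$ for $A\cup\{v\}$ and $A\setminus\{v\}$. The bag of infected nodes at time $t$ is $I_t$. It changes in three ways.
\begin{enumerate}[a)]
\item A healthy node $v$ is infected at rate $\beta_v(I_t)$.
\item An infected node $v$ recovers naturally at rate $\mu_v(I_t)$.
\item An infected node $v$ is cured at rate $\rho_v(t)$.
\end{enumerate}
A \emph{policy} chooses the rates $\rho_v(t)\ge0$ as a function of the past, subject to $\sum_v\rho_v(t)\le r$.

\begin{definition}\label{d:mono}
The functions $\beta_v$ and $\mu_v$ define a \textbf{monotone contagion} if:
\begin{enumerate}[(i)]
\item each $\beta_v$ is nondecreasing, each $\mu_v$ is nonincreasing, and $\beta_v(\emptyset)=0$;
\item all of their values lie in $[0,1]$;
\item for every bag $A$ and every node $u$,
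\[
\sum_{v\in V}\big[\beta_v(A+u)-\beta_v(A)+\mu_v(A)-\mu_v(A+u)\big]\le1.
\]
\end{enumerate}
\end{definition}
Other constant bounds in (ii) and (iii) reduce to these by rescaling time. In particular, (iii) is no restriction when rates are bounded and depend only on the neighbors in a bounded degree graph.

Unless stated otherwise, $I_0=V$. Let $\tau=\inf\{t:I_t=\emptyset\}$, and let $\tau^*(r)$ be the minimum of $\Ex[\tau]$ over all policies with budget $r$.

\begin{definition}
A sequence of contagions, indexed by $n$, is \textbf{easy} if $\tau^*(\epsilon n)$ is bounded in $n$ for every $\epsilon>0$. It is \textbf{hard} if, for some $\epsilon>0$, we have $\tau^*(\epsilon n)\ge e^{\epsilon n}$ for infinitely many $n$.
\end{definition}
For an easy sequence, letting $\epsilon$ decrease slowly gives a budget $o(n)$ under which the expected time to extinction grows as slowly as we wish.

\section{Preliminaries.}\label{s:prelim}
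\subsection{Coupling and concentration.}
We use the standard construction of an attractive spin system \cite{Liggett}. Every node $v$ has an infection clock and a recovery clock. The clocks are independent Poisson processes of rate one, and each ring carries an independent mark $x$, uniform on $[0,1]$. In state $A$, a ring of the infection clock adds $v$ if $x<\beta_v(A)$, and a ring of the recovery clock removes $v$ if $x<\mu_v(A)$.

Let $\Phi_{s,t}(A)$ be the resulting uncontrolled state at time $t$, started from $A$ at time $s$. For integers $t$, the random maps $\Phi_t=\Phi_{t-1,t}$ are i.i.d., and $\Phi$ denotes a generic one. The controlled process uses the same clocks, together with an independent Poisson stream of cures.

We will construct policies that see the past of the clocks and use private randomness. This gives them no advantage. Indeed, the optimal expected time $J(A)$ from $A$ solves Bellman's equation and is attained by a policy that sees only $I_t$ \cite{BT}. That equation makes $(t\wedge\tau)+J(I_{t\wedge\tau})$ a submartingale under the better informed policies as well, so that they too have $\Ex[\tau]\ge J(I_0)$.

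\begin{lemma}\label{l:couple}
Let two bags $A_t$ and $B_t$ evolve under the same clocks, without control. If $A_0\subseteq B_0$, then $A_t\subseteq B_t$ for all $t$. In general, $|A_t\setminus B_t|$ has unit jumps and increases at rate at most $|A_t\setminus B_t|$. Hence $\Ex|A_t\setminus B_t|\le e^t|A_0\setminus B_0|$.
\end{lemma}
\begin{proof}
Each ring preserves inclusion, by (i). In state $(A,B)$, a node can enter $A\setminus B$ in two ways. A node $v\notin A\cup B$ joins $A$ alone, at rate at most $\beta_v(A)-\beta_v(A\cap B)$. A node $v\in A\cap B$ leaves $B$ alone, at rate at most $\mu_v(A\cap B)-\mu_v(A)$. By (iii), these rates sum to at most $|A\setminus B|$.
\end{proof}

A function $f$ on bags is \emph{regular} if $0\le f(A+v)-f(A)\le1$ for all $A$ and $v$. The next lemma is a routine martingale estimate, which we prove in the Appendix.

\begin{lemma}\label{l:conc}
Let $f$ be regular, $T\ge1$, $0\le r\le n$, and $0<x\le n$. Let $\bar f=\Ex f(\Phi_{0,T}(A))$. Under any policy with budget $r$, started from $A$, each of the events
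\[
\{f(I_T)\ge\bar f+x\}\qquad\text{and}\qquad\{f(I_T)\le\bar f-rTe^T-x\}
\]
has probability at most $\exp\big(-x^2/(8nTe^{2T})\big)$. For $T=1$, this is at most $e^{-x^2/(60n)}$.
\end{lemma}

\subsection{Rank and resistance.}
For a nonempty family $\G$ of bags, let $d(A,\G)=\min_{B\in\G}|A\setminus B|$. This is a regular function of $A$. Given $b\ge0$, define
\begin{equation}\label{eq:G}
\G_0=\{\emptyset\},\qquad \G_{j+1}=\big\{A:\ \Ex\, d(\Phi(A),\G_j)\le b\big\}.
\end{equation}
Informally, a bag in $\G_j$ can be emptied in $j$ steps, with $b$ cures per step on average. By induction, each $\G_j$ is closed under taking subsets, and the families grow with both $j$ and $b$.

\begin{definition}
For a given $b$, the \textbf{rank} $j(A)$ is the least $j$ with $A\in\G_j$, and is infinite if there is none. The \textbf{resistance} $\gamma$ of the contagion is the least $b$ for which $j(V)$ is finite.
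\end{definition}
The least such $b$ exists, because the expectations in \eqref{eq:G} take finitely many values. The rank is monotone under inclusion, and vanishes only at $\emptyset$. A finite rank may be exponentially large, so the definition of $\gamma$ places no useful limit on time.

\section{The main result and the core of its proof.}\label{s:result}
\begin{theorem}\label{th:main}
Consider a monotone contagion on $n$ nodes, and let $K\ge1$ be an integer with $n\ge(5K)^6$.
\begin{enumerate}[(i)]
\item If $\gamma\le n/(2K^2)$ and $r\ge16n/K$, then $\tau^*(r)\le4(5K)^{2K}$. The same bound holds from every initial bag.
\item If $\gamma>n/(2K^2)$ and $r\le n/(12K^2)$, then $\tau^*(r)\ge\frac12e^{n/(960K^4)}$.
\end{enumerate}
\end{theorem}

Applying the theorem for each fixed $K$, we obtain the following.

\begin{corollary}\label{c:dich}
A sequence of monotone contagions is easy if $\gamma=o(n)$, and is hard otherwise.
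\end{corollary}

\noindent\textbf{Remark:} In particular, if a monotone contagion dies out on its own in expected time $e^{o(n)}$, then any budget $\epsilon n$ eliminates it in bounded expected time.

\medskip
The substance of Theorem \ref{th:main} is part (i). Its proof goes through an idealized process, in which cures are instantaneous.

\begin{definition}
A \textbf{plan} of length $M$ is a sequence of random bags $U_0=V,U_1,\ldots,U_M$, where $U_t$ is determined by the clocks during $(0,t]$ and by randomness independent of the clocks and the cures. The plan \textbf{succeeds at cost} $w$ if
\[
U_M=\emptyset\qquad\text{and}\qquad|\Phi_t(U_{t-1})\setminus U_t|\le w,\quad t=1,\ldots,M.
\]
\end{definition}
A plan pays for the nodes that it removes, and may add nodes for free. The argument has two parts.
\begin{enumerate}[a)]
\item A small resistance yields a cheap plan whose length does not depend on $n$ (Lemma \ref{l:plan}).
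\item A controller can keep the actual infection close to being inside any cheap plan (Lemma \ref{l:track}).
\end{enumerate}

\begin{lemma}\label{l:plan}
Suppose that $n\ge(5K)^6$ and $\gamma\le n/(2K^2)$. Then some plan of length $M=(16K^2+1)^K$ succeeds at cost $2n/K$ with probability at least $1/3$.
\end{lemma}

\begin{lemma}\label{l:track}
Suppose that a plan of length $M$ succeeds at cost $w$ with probability at least $1/3$, and that $M2^{-w}\le1/12$. If $r\ge8w$, then some policy achieves $\Ex[\tau]\le4(M+1)$ from every initial bag.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
For (i), apply Lemma \ref{l:track}, with $w=2n/K$, to the plan of Lemma \ref{l:plan}. We have $M+1\le(5K)^{2K}\le e^{10K^2}$, so the condition $M2^{-w}\le1/12$ follows from $n\ge(5K)^6$.

For (ii), let $b=n/(2K^2)$, and let $\G$ be the family of bags of finite rank. Then $\emptyset\in\G$ and $V\notin\G$. Since $\G=\G_j$ for all large $j$, every $A\notin\G$ satisfies $\Ex\,d(\Phi(A),\G)>b$. Moreover, $er\le b/2$. We apply Lemma \ref{l:conc} with $f=d(\cdot,\G)$, $T=1$, and $x=b/2$. Given any history with $I_t\notin\G$, the probability that $I_{t+1}\in\G$ is at most
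\[
p=e^{-b^2/(240n)}=e^{-n/(960K^4)}\le 1/2.
\]
Therefore $\Ex[\tau]\ge\sum_{t\ge1}(1-p)^t\ge1/(2p)$.
\end{proof}

\section{Proof of Lemma \ref{l:plan}.}\label{s:plan}
We begin with an informal overview. The definition of the rank provides a slow plan, which lowers the rank at each step at a cost of order $n/K^2$. We run $K$ copies of it under the same clocks, and take their intersection. By monotonicity, the cost of the intersection is at most the sum of the costs. If each copy misses $n/K$ nodes that belong to all earlier copies, then the intersection is empty.

To force this, we start a copy from the bag of lowest rank within distance $n/K$ of the intersection of the earlier copies. One step later its rank is lower still, so it should no longer be within that distance. The difficulty is that the earlier copies move in the meantime, and bags of lower rank may come within reach. We deal with this by making the earlier copies stationary, and by starting the new copy only when the lowest nearby rank is unusually low. Starts are then rare, which also lets us keep them from coinciding.

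\subsection{The slow step.}
Let $b=n/(2K^2)$, so that all ranks are finite. For $A\ne\emptyset$, let $\Psi_t(A)$ be a largest member of $\G_{j(A)-1}$ contained in $\Phi_t(A)$. Let $\Psi_t(\emptyset)=\emptyset$. Here and below, ties are broken by a fixed ordering of the bags. For \emph{every} realization of the clocks,
\begin{equation}\label{eq:drop}
j(\Psi_t(A))\le\max\{j(A)-1,0\}.
\end{equation}
For $A\neq\emptyset$, the number of nodes removed is $d(\Phi_t(A),\G_{j(A)-1})$, whose mean is at most $b$. Lemma \ref{l:conc}, with $r=0$, gives
\begin{equation}\label{eq:cost}
\Pr\big(|\Phi_t(A)\setminus\Psi_t(A)|>2b\big)\le e^{-n/(240K^4)}\qquad\text{for every }A.
\end{equation}

\subsection{The stationary construction.}
Extend the clocks to negative times. Let $\xi_t^k$, for $t\in\mathbb Z$ and $1\le k\le K$, be independent and uniform on $[0,1)$. The \emph{input} at time $t$ is $(\Phi_t,\xi_t^1,\ldots,\xi_t^K)$. Set
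\[
\theta=\frac1{4K},\qquad M_k=(16K^2+1)^k,\qquad L_k=16K^2M_{k-1}=M_k-M_{k-1}.
\]
We construct copies $k=1,\ldots,K$ in turn. Copy $k$ consists of bags $B_t^k$, $t\in\mathbb Z$, and a set of \emph{launch times}. Write $U_t^k=B_t^1\cap\cdots\cap B_t^k$ and $U_t^0=V$. We maintain two properties.
\begin{itemize}
\item[(P1)] The bag $B_t^k$, and whether copy $k$ launches at $t$, are given by a fixed function of the inputs in $(t-M_k,t]$. This function does not use the variables $\xi^i$ with $i>k$.
\item[(P2)] Each copy launches at a given time with probability $\theta$. No two copies launch at the same time.
\end{itemize}

Suppose that the first $k-1$ copies have been constructed. Let
\begin{equation}\label{eq:R}
R_t=\min\big\{j(B):\ B\subseteq U_t^{k-1},\ |U_t^{k-1}\setminus B|\le n/K\big\}.
\end{equation}
Let $Y_t=\infty$ if an earlier copy launches at $t$, and let $Y_t=R_t+\xi_t^k$ otherwise. The law of $Y_t$ does not depend on $t$ and has no finite atoms. Also, $\Pr(Y_t<\infty)=1-(k-1)\theta>\theta$. We can therefore choose a finite $q$ with $\Pr(Y_t\le q)=\theta$.

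Copy $k$ launches at time $t$ if $Y_t\le q$, and $B_t^k$ is then the minimizer in \eqref{eq:R}. The copy is \emph{active} at $t$ if it has a launch in $(t-L_k,t]$. If it is active at $t$ but does not launch at $t$, we set $B_t^k=\Psi_t(B_{t-1}^k)$. If it is not active, we set $B_t^k=V$.

Whether there is a launch at time $s$, and from which bag, depends only on the inputs in $(s-M_{k-1},s]$. This gives (P1), and (P2) holds by construction. It also shows that launches at the $16K^2$ times $t-iM_{k-1}$, $0\le i<16K^2$, are independent. Hence
\begin{equation}\label{eq:idle}
\Pr(\text{copy $k$ is not active at }t)\le(1-\theta)^{16K^2}\le e^{-4K}\le\theta.
\end{equation}

\begin{lemma}\label{l:progress}
If all $K$ copies are active at time $t$, and none launches at $t$, then $U_t^K=\emptyset$.
\end{lemma}
\begin{proof}
Fix $k$, and let $s<t$ be the last launch time of copy $k$. No copy launches at $t$, so $Y_s\le q<Y_t<\infty$. Ranks are integers, and therefore $R_s\le R_t$. Since $j(B_s^k)=R_s$, Eq.~\eqref{eq:drop} shows that either $B_t^k=\emptyset$ or $j(B_t^k)<R_t$.

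In the second case, $U_t^k$ is a subset of $U_t^{k-1}$ with $j(U_t^k)\le j(B_t^k)<R_t$. By \eqref{eq:R}, this forces $|U_t^{k-1}\setminus U_t^k|>n/K$. In both cases,
\[
|U_t^k|\le\max\big\{|U_t^{k-1}|-n/K,\ 0\big\}.
\]
Applying this for $k=1,\ldots,K$ proves the lemma.
\end{proof}
By (P2) and \eqref{eq:idle}, we conclude that $\Pr(U_t^K=\emptyset)\ge1-2K\theta=1/2$, for every $t$.

\subsection{Completing the proof of Lemma \ref{l:plan}.}
To start from $V$ at time zero, we ignore the launches of copy $k$ before time $M_{k-1}$. That is, let $\hat B_t^k=B_t^k$ if copy $k$ is active at $t$ and its last launch is at a time $s\ge M_{k-1}$. Otherwise, let $\hat B_t^k=V$. Then $\hat B_t^k$ depends only on the inputs in $(0,t]$, and it equals $B_t^k$ when $t\ge M_k$. Thus $U_t=\bigcap_k\hat B_t^k$ is a plan of length $M=M_K$, with $\Pr(U_M=\emptyset)\ge1/2$.

It remains to bound the cost. Take $v\in\Phi_t(U_{t-1})\setminus U_t$, and let $k$ be the least index with $v\notin\hat B_t^k$.

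\smallskip\noindent\textbf{Case 1:} Copy $k$ launches at $t$. Then $t\ge M_{k-1}$, so the earlier copies agree with their stationary versions, and $v\in U_t^{k-1}\setminus B_t^k$. By \eqref{eq:R} and (P2), this case accounts for at most $n/K$ nodes in total.

\smallskip\noindent\textbf{Case 2:} Copy $k$ does not launch at $t$. Then $\hat B_t^k=\Psi_t(\hat B_{t-1}^k)$. Since $U_{t-1}\subseteq\hat B_{t-1}^k$, we have
$v\in\Phi_t(\hat B_{t-1}^k)\setminus\Psi_t(\hat B_{t-1}^k)$. The bag $\hat B_{t-1}^k$ is independent of $\Phi_t$, so \eqref{eq:cost} applies to this set.

\smallskip
Consequently, every step costs at most $n/K+2Kb=2n/K$, except on an event of probability at most
\[
KMe^{-n/(240K^4)}\le e^{11K^2-65K^2}\le1/6.
\]
This proves Lemma \ref{l:plan}.

\section{Proof of Lemma \ref{l:track}.}\label{s:track}
Extend the plan to real times by setting $U_s=\Phi_{t,s}(U_t)$, for $t$ an integer and $t\le s<t+1$. The policy gives the whole budget to a node of $I_s\setminus U_s$ whenever there is one. Let $X_s=|I_s\setminus U_s|$. Between integer times, $X_s$ increases at rate at most $X_s$, by Lemma \ref{l:couple}. It decreases at rate at least $r$ while it is positive. Once it reaches zero, it stays there until the next integer time.

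Suppose that $X_t\le w$ at an integer time $t$. While $0<X_s<2w$, the drift of $2^{X_s}$ is at most $(2w-r/2)2^{X_s}\le-2w\,2^{X_s}$. Hence $2^{X_s}e^{2w(s-t)}$, stopped when $X_s$ leaves this range, is a supermartingale on $[t,t+1)$. It starts at a value of at most $2^w$. If $X_s$ fails to reach zero in this interval, it ends at a value of at least $2^{2w}$. Such a failure therefore has probability at most $2^{-w}$.

We have $X_s=0$ on $[0,1)$. If $X_s=0$ just before an integer time $t$, then $X_t\le|\Phi_t(U_{t-1})\setminus U_t|$. Thus, if the plan succeeds and there is no failure for $t=1,\ldots,M$, then $X_s$ reaches zero during $[M,M+1)$. At that moment $U_s=\emptyset$, so the contagion is extinct.

This event has probability at least $1/3-M2^{-w}\ge1/4$, whatever the initial bag. Restarting the plan every $M+1$ time units gives $\Ex[\tau]\le4(M+1)$, and proves Lemma \ref{l:track}.

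\section{Explicit criteria.}\label{s:criteria}
The resistance is defined by a recursion over all bags. In two important cases, it can be replaced by a quantity that refers directly to the network.

\subsection{The SIS epidemic with natural recovery.}
An \emph{SIS network} has a rate $\beta_{uv}\ge0$ for each ordered pair of distinct nodes, and constant recovery rates $\mu_v\in[0,1]$. The infection rates are $\beta_v(A)=\sum_{u\in A}\beta_{uv}$. We assume that $\sum_u\beta_{uv}\le1$ for every $v$, and that $\sum_v\beta_{uv}\le1$ for every $u$. This makes the process a monotone contagion.

The edges are the pairs with $\beta_{uv}>0$. We write $\beta(F)$ for the total rate of a set $F$ of edges, and $\beta(A,B)$ for the total rate from $A$ to $B$. The \emph{endemic mass} $m(C)$ of a subnetwork $C$ is the expected number of infected nodes at time $n$, when $C$ is isolated, uncontrolled, and initially fully infected. For a bag, $m$ refers to the induced subnetwork. Deleting nodes or edges cannot increase $m$.

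\begin{definition}
The \textbf{endemic integrity} of an SIS network is
\[
\Lambda=\min_F\ \max\Big\{\beta(F),\ \max_C m(C)\Big\},
\]
where $F$ ranges over sets of edges, and $C$ over the strongly connected components of the network with $F$ deleted.
\end{definition}
The name comes from the edge-integrity of a graph \cite{BES}, which measures components by their size instead.

\begin{theorem}\label{th:sis}
A sequence of SIS networks is easy if $\Lambda=o(n)$, and is hard otherwise.
\end{theorem}

\paragraph{Example.} Take an expander on $n/2$ nodes and a square grid on the other $n/2$ nodes, and join them by $o(n)$ edges. Let the recovery rates be high in the expander and low in the grid. The CutWidth is linear, and the uncontrolled epidemic persists in the grid. Yet deleting the joining edges and cutting the grid into small squares shows that $\Lambda=o(n)$. Neither a large CutWidth nor persistence, nor the two together, makes an epidemic hard.

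\begin{proof}[Proof of Theorem \ref{th:sis} when $\Lambda=o(n)$]
Fix $\delta\in(0,1)$, let $w=\delta n$, and let $n$ be large enough that $\Lambda\le w$. Let $F$ attain the minimum. Let $\Phi'$ be the uncontrolled evolution with $F$ deleted, under the same clocks.

We have $\Phi'_{0,t}(A)\subseteq\Phi_{0,t}(A)$. The size $X$ of the difference increases at rate at most $X+\beta(F)$, so its mean at time one is at most $(e-1)w$. Applying Lemma \ref{l:conc} to the size of each of the two bags, we obtain
\[
\Pr\big(|\Phi(A)\setminus\Phi'(A)|>4w\big)\le2e^{-w^2/(60n)}.
\]

Order the components so that all remaining edges between them point forward. Our plan follows $\Phi'$. In addition, at each time that is a positive multiple of $n$, it examines the first component $C$ that has not been cleared. If the current bag has at most $2w$ nodes in $C$, the plan clears $C$ by removing them.

Cleared components stay empty, so $C$ has evolved in isolation during the preceding $n$ time units. By Markov's inequality, each examination succeeds with conditional probability at least $1/2$. The expected number of examinations is at most $2n$, so $4n$ of them suffice with probability at least $1/2$. For large $n$, we thus have a plan of length $4n^2$ that succeeds at cost $6w$ with probability at least $1/3$.

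Lemma \ref{l:track} gives $\tau^*(48\delta n)=O(n^2)$. Since $\delta$ is arbitrary, the sequence is not hard. By Corollary \ref{c:dich}, it is easy.
\end{proof}

For the converse, fix $\epsilon\in(0,1]$ and consider a large $n$ with $\Lambda\ge\epsilon n$. All constants below depend only on $\epsilon$. Let
\[
\zeta=\epsilon^2/8,\qquad\kappa=\epsilon\zeta/2,\qquad L=\lceil2/\kappa\rceil,\qquad q=(\kappa/144)^L.
\]
We first find a well connected part of the network whose endemic mass survives small deletions.

\begin{lemma}\label{l:core}
There is a bag $H$ such that:
\begin{enumerate}[(i)]
\item $\beta(A,H\setminus A)\ge\kappa n$ whenever $A\subseteq H$ and both $A$ and $H\setminus A$ have at least $\zeta n$ nodes;
\item $m(H\setminus Z)\ge\epsilon n$ whenever $|Z|\le4\zeta n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start from the partition $\{V\}$. While some part $H$ has a subset $A$ that violates (i), split it into $A$ and $H\setminus A$, and delete the edges from $A$ to $H\setminus A$. There are fewer than $1/\zeta$ splits, so the deleted rate is less than $\epsilon n/2$. Every strongly connected component now lies inside a part, and every part satisfies (i).

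At most $1/\epsilon$ parts have $\epsilon n$ or more nodes. Suppose that each of them has a subset $Z$ that violates (ii). Delete also the edges entering these subsets, whose total rate is at most $4\zeta n/\epsilon=\epsilon n/2$. Each component is then a single node, or lies in a part with fewer than $\epsilon n$ nodes, or lies in one of the sets $H\setminus Z$. This gives $\Lambda<\epsilon n$, a contradiction.
\end{proof}

Next, we show that any sizable infection in $H$ scatters seeds over nearly all of $H$. We use the usual representation of the SIS process \cite{Liggett}, with arrows from $u$ to $v$ at rate $\beta_{uv}$ and recovery marks at $v$ at rate $\mu_v$.

\begin{lemma}\label{l:seed}
Let $A\subseteq H$ with $|A|\ge\zeta n$. There is a bag $Z$, with $|Z|\le\zeta n$, such that
\[
\Pr\big(\Phi_{0,L}(A)\cap B=\emptyset\big)\le e^{-q|B|}\qquad\text{for all }B\subseteq H\setminus Z.
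\]
\end{lemma}
\begin{proof}
Let $A_0=A$ and $A_{j+1}=A_j\cup N_j$, where $N_j=\{v\in H\setminus A_j:\beta_v(A_j)\ge\kappa/2\}$. As long as $|H\setminus A_j|\ge\zeta n$, Lemma \ref{l:core}(i) gives $\kappa n\le|N_j|+\kappa n/2$. This cannot hold for $L$ consecutive steps, so $Z=H\setminus A_L$ has at most $\zeta n$ nodes.

We define random sets $X_j\subseteq A_j$ of nodes that are infected at time $j$, starting with $X_0=A$. Call a node \emph{quiet} if it has no recovery mark in $(j,j+1]$; this has probability at least $1/3$. Let $Q_j$ be the set of quiet nodes of $X_j$. Let $X_{j+1}$ consist of $Q_j$, and of the quiet nodes of $N_j$ that receive an arrow from $Q_j$ during $(j,j+1]$.

Writing $x(B)=\sum_{v\in B}x_v$, we claim that
\begin{equation}\label{eq:gen}
\Ex\, e^{-x(X_j)}\le\exp\big(-(\kappa/144)^j\,x(A_j)\big)\qquad\text{for all }x\in[0,1]^V.
\end{equation}
This is clear for $j=0$. For the induction step, note that an indicator $\chi$ with mean at least $p$ satisfies $\Ex e^{-y\chi}\le e^{-py/2}$, for $y\in[0,1]$. Given $X_j$ and $Q_j$, the nodes $v\in N_j$ join $X_{j+1}$ independently, each with probability at least $\beta_v(Q_j)/6$. Therefore, with
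\[
y_u=\frac1{12}\Big(x_u+\sum_{v\in N_j}\beta_{uv}x_v\Big)\in[0,1],
\]
we have $\Ex e^{-x(X_{j+1})}\le\Ex e^{-y(Q_j)}\le\Ex e^{-y(X_j)/6}$. The definition of $N_j$ gives $y(A_j)\ge\kappa\,x(A_{j+1})/24$, and \eqref{eq:gen} follows. The lemma is obtained by taking $j=L$ and letting $x$ be the indicator of $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sis} when $\Lambda\ge\epsilon n$ infinitely often]
Let $a=\lceil\zeta n\rceil$. We will find a bag $S$ and a constant $T_1$ with the following property. For every $A\subseteq S$ with $|A|=a$, there is a time $T\in[1,T_1]$ such that
\begin{equation}\label{eq:regrow}
\Ex\,|\Phi_{0,T}(A)\cap S|\ge(1+q/8)\,a.
\end{equation}
Let $\eta=q/(8L)$ and $H_0=\{v\in H:\mu_v<\eta\}$.

\smallskip\noindent\textbf{Case 1:} $|H_0|\ge3\zeta n$. Take $S=H_0$ and $T=L$, and let $Z$ be given by Lemma \ref{l:seed}. Each node of $A$ stays infected with probability at least $1-\eta L=1-q/8$. At least $a/2$ nodes lie in $S\setminus(A\cup Z)$, and each is infected at time $L$ with probability at least $1-e^{-q}\ge q/2$. This gives \eqref{eq:regrow}.

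\smallskip\noindent\textbf{Case 2:} $|H_0|<3\zeta n$. Take $S=H$. Given $A$, let $Z$ be as in Lemma \ref{l:seed}, and let $H'=H\setminus(Z\cup H_0)$. By Lemma \ref{l:core}(ii), $m(H')\ge\epsilon n$.

For $v\in H'$, let $D_t^v$ be the dual process inside $H'$. It consists of the nodes from which an infection path in $H'$, starting $t$ time units earlier, leads to $v$. The probability that $D_t^v\neq\emptyset$ is nonincreasing in $t$, so that
\[
\sum_{v\in H'}\Pr(D_t^v\ne\emptyset)\ge m(H')\ge\epsilon n,\qquad t\le n.
\]
Let $k=\lceil1/q\rceil$. A dual with fewer than $k$ nodes dies within one time unit with probability at least $p=(\eta/6)^k$. Indeed, it is enough that each of its nodes has a recovery mark and no incoming arrow. The dual dies at most once, so $\sum_{t=0}^\infty\Pr(0<|D_t^v|<k)\le1/p$. By averaging, there is an integer $t<\lceil2/(\epsilon p)\rceil$ with
\[
\sum_{v\in H'}\Pr(|D_t^v|\ge k)\ge\epsilon n/2.
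\]
Node $v$ is infected at time $L+t$ if its dual, run from time $L+t$ back to time $L$, meets $\Phi_{0,L}(A)$. These two sets are independent. By Lemma \ref{l:seed},
\[
\Ex\,|\Phi_{0,L+t}(A)\cap H|\ge(1-e^{-1})\,\epsilon n/2\ge2a,
\]
and \eqref{eq:regrow} holds again.

\smallskip
By monotonicity, \eqref{eq:regrow} extends to every $A$ with $|A\cap S|\ge a$. Suppose that $rT_1e^{T_1}\le qa/16$, which allows a budget linear in $n$. Apply Lemma \ref{l:conc} with $f(A)=|A\cap S|$ and $x=qa/16$. From any state with $f\ge a$, the controlled process again has $f\ge a$ after the corresponding time $T\ge1$, except with probability $e^{-cn}$, where $c>0$. Iterating gives $\tau^*(r)\ge e^{cn}-1$, so the sequence is hard.
\end{proof}

\noindent\textbf{Remark:} The choice of time $n$ in the definition of $m$ is immaterial. The same proof works for any integer times $T_n\to\infty$ with $\log T_n=o(n)$.

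\subsection{Contagions without natural recovery.}
We now allow general infection rules, and take $\mu_v\equiv0$. The \emph{cut} of a bag is its total infection rate, $\cut(A)=\sum_{v\notin A}\beta_v(A)$. As in \cite{DOT}, a \emph{crusade} is a sequence of bags from $V$ to $\emptyset$ in which each step removes at most one node, and may add any number. The \emph{CutWidth} $W$ is the smallest possible maximum cut along a crusade that never adds nodes.

\begin{lemma}\label{l:crusade}
Let $w\le n$ be a positive integer, and suppose that some crusade with $\ell$ steps has all cuts at most $w$. Let $M=\lceil\ell/w\rceil$. If $Me^{-w^2/(60n)}\le1/12$, then $\tau^*(32w)\le4(M+1)$.
\end{lemma}
\begin{proof}
Let the plan advance $w$ steps along the crusade per unit of time. For a bag $U$ of the crusade, $X=|\Phi_{0,t}(U)\setminus U|$ increases at rate at most $\cut(U)+X$, so its mean at time one is at most $(e-1)w$. By Lemma \ref{l:conc}, it exceeds $3w$ with probability at most $e^{-w^2/(60n)}$. The plan thus succeeds at cost $4w$ with probability at least $11/12$, and Lemma \ref{l:track} applies.
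\end{proof}

We will also use the gambler's ruin bound, in the following form. Suppose that a counter $X$ moves by unit steps, and that its downward rate is at least twice its upward rate in some interval of values. Then $2^X$ is a supermartingale there. Hence, after entering the interval from below, the counter climbs $h$ further levels within the same visit with probability at most $2^{-h}$.

\begin{theorem}\label{th:cw}
For a monotone contagion without natural recovery, every policy with budget $r\le W^2/(16n)$ satisfies $\Pr(\tau\le t)\le2rt\,2^{-W/4}$. A sequence of such contagions is easy if $W=o(n)$, and is hard otherwise.
\end{theorem}
\begin{proof}
If $W=o(n)$, Lemma \ref{l:crusade} applies with $\ell=n$ and $w=\lceil\delta n\rceil$, for any fixed $\delta\in(0,1)$. The sequence is then easy. It remains to prove the inequality, for which we may assume that $W>0$.

Let $\lambda=W/(2n)$. Call a bag \emph{reachable} if it is obtained from $V$ by removing nodes one at a time, with all cuts less than $W$. The empty bag is not reachable. Let $U$ be a smallest reachable bag with $\cut(U)\le\lambda(n-|U|)$; the bag $V$ is a candidate. For $S\subseteq U$, monotonicity gives
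\[
\cut(U\setminus S)\le\cut(U)+\sum_{v\in S}\beta_v(U\setminus S)\le W/2+|S|.
\]
Thus $U\setminus S$ is reachable whenever $|S|<W/2$, and in particular $|U|\ge W/2$. If $0<|S|<W/2$, the minimality of $U$ gives $\cut(U\setminus S)>\cut(U)+\lambda|S|$, and therefore $\sum_{v\in S}\beta_v(U\setminus S)>\lambda|S|$.

Now take $S=U\setminus I_t$, so that $I_t\supseteq U\setminus S$. When $W/4\le|S|<W/2$, the counter $|S|$ decreases at rate at least $W^2/(8n)\ge2r$, and increases at rate at most $r$. Extinction requires it to cross this interval. Each attempt starts with a cure and succeeds with probability at most $2^{1-W/4}$. The expected number of cures by time $t$ is at most $rt$, and the inequality follows.
\end{proof}

\section{The quadratic gap is necessary.}\label{s:gap}
Theorem \ref{th:main} allows intermediate behavior for budgets between order $n/K^2$ and order $n/K$. We now show that such behavior occurs.

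\begin{theorem}\label{th:gap}
Let $K$ be a sufficiently large integer, and let $N=N(n)$ be positive integers with $\log N=o(n)$. For all large $n$, there is a monotone contagion without natural recovery such that
\[
N\le\tau^*(r)\le12K^2N\qquad\text{whenever}\qquad\frac{33n}{K^2}\le r\le\frac{n}{10^6K}.
\]
\end{theorem}

The construction uses a long list of random sets. When one set is healthy, it shields itself and its successor from most infection. A small budget can then move down the list, but a budget below order $n/K$ cannot skip ahead. Throughout this section, $S=V\setminus A$ denotes the set of \emph{healthy} nodes, $s=n/K$, and $n_0=n/200$.

\subsection{The construction.}
Choose bags $C_1,\ldots,C_{N+K}$ by including each node in each bag independently with probability $1/K$. Write $C_J=\bigcup_{i\in J}C_i$. By the Chernoff bound, and a union bound over $e^{o(n)}$ events, we can fix a choice with
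\begin{equation}\label{eq:code}
0.9s\le|C_i|\le1.1s,\qquad\quad|C_i\cap C_J|\le0.1s\quad\text{whenever }i\notin J,\ |J|\le K/20.
\end{equation}
In particular, $|C_J|\ge0.8s|J|$ when $|J|\le K/20$.

We need a measure $a_i(S)\in[0,1]$ of how healthy $C_i$ is. A function of the healthy fraction of $C_i$ will not do, because a node that lies in many of the sets would then have too much influence. Instead, for $|S|<n_0$ and $x\in[0,s/10]$, consider minimizing
\[
F_{S,x}(J)=|C_J\setminus S|-x|J|\qquad\text{over }|J|\le K/20.
\]
We have $F_{S,x}(\emptyset)=0$ and $F_{S,x}(J)\ge0.7s|J|-n_0$, so every minimizer has at most $K/140$ elements. If $S\subseteq S'$, and $J$ and $J'$ are respective minimizers, then $J\cup J'$ is feasible, and
\[
F_{S',x}(J\cup J')-F_{S',x}(J')\le F_{S,x}(J)-F_{S,x}(J\cap J')\le0.
\]
It follows that there is a largest minimizer $J(S,x)$, and that it grows with $S$. Let $a_i(S)$ be the fraction of $x\in[0,s/10]$ for which $i\in J(S,x)$. Call an index $i\ge1$ \emph{open} if $|C_i\cap S|\ge0.7s$.

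\begin{lemma}\label{l:a}
On the domain $|S|<n_0$, the following hold.
\begin{enumerate}[(i)]
\item Each $a_i$ is nondecreasing in $S$, and adding one node to $S$ raises $\sum_ia_i$ by at most $10/s$.
\item If $C_i\subseteq S$, then $a_i=1$. If $a_i>0$, then $i$ is open.
\item At most $K/120$ indices are open.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The minimum $\phi(S,x)$ of $F_{S,x}$ is piecewise linear in $x$, with slope $-|J(S,x)|$, and $\phi(S,0)=0$. Hence $\sum_ia_i=-(10/s)\,\phi(S,s/10)$. Adding one node changes $\phi$ by at most one.

(ii) If $C_i\subseteq S$, then adding $i$ to a minimizer gives another minimizer. If $i$ belongs to a minimizer $J$, comparing with $J\setminus\{i\}$ gives $|C_i\setminus(S\cup C_{J\setminus\{i\}})|\le x\le0.1s$. By \eqref{eq:code}, $i$ is open.

(iii) Among any $K/20$ or fewer open indices, each set $C_i$ has at least $0.6s$ healthy nodes outside the others. The claim follows from $n_0/(0.6s)=K/120$.
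\end{proof}

Let $C_0=\emptyset$ and $a_0\equiv1$. Let $e_i=1-1/K$ for $i<N$, and $e_i=1$ for $i\ge N$. The protection of node $v$ is
\[
p_v(S)=\max\big\{e_ia_i(S):\ 0\le i<N+K,\ v\in C_i\cup C_{i+1}\big\},
\]
with an empty maximum equal to zero. Define
\[
\beta_v(A)=\frac1{250}\Big(1-\frac{|S|}{n_0}\Big)\big(1-p_v(S)\big)\quad\text{if }|S|<n_0,\qquad\beta_v(A)=0\quad\text{otherwise}.
\]
These rates are nondecreasing in $A$. Changing one node changes $\sum_vp_v$ by at most $2.2s\cdot10/s=22$, and therefore changes $\sum_v\beta_v$ by at most $(200+22)/250$. Thus Definition \ref{d:mono} is satisfied.

\subsection{Proof of Theorem \ref{th:gap}.}
For the upper bound, we describe a crusade. Cure the nodes of $C_1$ one at a time. Given $S=C_i$ with $i<N$, cure the nodes of $C_{i+1}$ one at a time, and then give up $C_i\setminus C_{i+1}$. All healthy nodes have $p_v\ge1-1/K$, so the cuts are at most $n/K^2$.

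From $S=C_N$, cure $C_{N+1},C_{N+2},\ldots$, without giving anything up. All healthy nodes now have $p_v=1$, so the cuts are zero. Once $|S|\ge n_0$, all rates vanish, and we cure the remaining nodes. This crusade has at most $2nN$ steps. Lemma \ref{l:crusade}, with $w=\lceil n/K^2\rceil$, gives $\tau^*(33n/K^2)\le12K^2N$.

For the lower bound, fix a policy with $r\le10^{-6}s$ and $\Ex[\tau]<\infty$. Say that an \emph{accident} occurs when $|S|$ exceeds $n_0/2$, or when $|S\cap C_i|$ exceeds $0.3s$ for some $i\ge2$ such that $i-1$ has not been open at any earlier time. Stop the process at the first accident, or when $N$ first becomes open. This happens before extinction. Until then, no index $i\ge N$ is open, and we have two drift bounds.
\begin{enumerate}[a)]
\item If $|S|\ge n_0/4$, then $|S|$ decreases at rate at least $n_0/(2000K)\ge2r$, because $p_v\le1-1/K$ for all $v$.
\item Suppose that $i\ge2$, that $i-1$ has not yet been open, and that $0.2s\le|S\cap C_i|\le0.3s$. By Lemma \ref{l:a}, the nodes with $p_v>0$ are covered by at most $1+K/60$ sets $C_j$ with $j\ne i$. By \eqref{eq:code}, at least $0.1s$ healthy nodes of $C_i$ have $p_v=0$. Hence $|S\cap C_i|$ decreases at rate at least $s/5000\ge2r$.
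\end{enumerate}
Each of these $N+K$ counters increases only at cures. An accident requires one of them to climb at least $0.1s-1$ levels against its drift. The probability that the process is stopped by an accident within the first $sN/3$ cures is therefore at most $(N+K)\,sN\,2^{1-0.1s}$, which tends to zero.

Without an accident, the indices $1,\ldots,N$ first become open in that order, and each requires at least $0.4s$ further cures. With probability at least $1/2$, extinction thus takes at least $sN/3$ cures. The expected number of cures is at most $r\,\Ex[\tau]$, and so $\Ex[\tau]\ge sN/(6r)\ge N$. This proves Theorem \ref{th:gap}.

\medskip
\noindent\textbf{Remark:} Take $N=n$. Lemma \ref{l:crusade} and the lower bound show that $W$ is at least an absolute constant times $n/K$. A budget of order $W^2/n$ therefore gives polynomial time, so the budget in Theorem \ref{th:cw} has the best possible order. The same quadratic loss appears in \cite{DOT}, where it is conjectured to be removable for the SIS model. Our example is not an SIS model, but it shows that monotonicity and bounded influence alone cannot remove the loss.

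\section{Conclusions.}\label{s:con}
We have shown that every sequence of monotone contagions, with bounded rates and bounded influence, is either easy or hard to eliminate from the fully infected state. The budgets in the two alternatives are quadratically related, and this relation is optimal. For the SIS epidemic with natural recovery, a static property of the network decides which alternative holds.

Several questions remain open. The time bound in Theorem \ref{th:main} does not depend on $n$, but it is superexponential in $K$. Without natural recovery, Lemma \ref{l:crusade} and Theorem \ref{th:cw} give a dichotomy with time $O(K)$. We do not know whether a polynomial in $K$ is possible in general. The constants in the hard case of Theorem \ref{th:sis} are also very poor.

The contagions in Theorem \ref{th:gap} have long-range interactions, and the smallest possible window on bounded degree graphs is not determined here. Finally, the policy behind Theorem \ref{th:main} uses the rank function, and we make no claim that it can be computed efficiently.

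\appendix
\section{Proof of Lemma \ref{l:conc}.}
Let $g_t(B)=\Ex f(\Phi_{t,T}(B))$, for $0\le t\le T$. By Lemma \ref{l:couple} and the regularity of $f$, we have $0\le g_t(B+v)-g_t(B)\le e^T$. The function $g$ solves the backward equation of the uncontrolled process. Hence, under any policy,
\[
Z_t=g_t(I_t)-\bar f+\int_0^t\sum_{v\in I_s}\rho_v(s)\big[g_s(I_s)-g_s(I_s-v)\big]\,ds
\]
is a martingale with $Z_0=0$. The integral lies in $[0,rTe^T]$. The two events in the lemma therefore imply $Z_T\ge x$ and $Z_T\le-x$, respectively.

The martingale is a compensated sum of jumps of size at most $e^T$, which occur at total rate at most $n+r\le2n$. Since $e^y-1-y\le y^2$ for $|y|\le1$, we obtain
\[
\Ex\,e^{\alpha Z_T}\le\exp\big(2nTe^{2T}\alpha^2\big),\qquad|\alpha|\le e^{-T}.
\]
Both bounds follow from Markov's inequality, with $\alpha=\pm x/(4nTe^{2T})$. For the last assertion, note that $8e^2<60$.

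\end{document}
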